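# A Short Proof of Optimality and Local Differential Privacy in Decentralized Online Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and Wang proposed a decentralized online algorithm that converges in mean square to the exact optimum while spending a finite local privacy budget over an infinite horizon. Their analysis follows the moving minimizer of the empirical risk. We give a short, self-contained proof that measures the error from the fixed population minimizer instead. One energy inequality and one induction give both of their theorems for strongly convex objectives, and the same induction bounds the privacy budget. The convergence proof needs neither bounded gradients nor a small initial stepsize, and it yields a better exponent, which is sharp. It also accounts for the dependence between the iterates and the reused samples. The rates for convex and nonconvex objectives follow from the same estimates.**

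***Index Terms*—Decentralized optimization, streaming data, local differential privacy, mean-square convergence.**

## I. Introduction

In decentralized stochastic optimization, $m$ agents exchange messages over a graph in order to solve

$$\min_{\theta\in\mathbb R^n}F(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}[l(\theta,\xi)].\tag{1}$$

Agent $i$ knows $\mathcal D_i$ only through a stream of private samples. Noise in its messages protects these samples, but it also perturbs the computation.

An early private method [2] obtains a finite privacy budget from geometrically decaying stepsizes, at the cost of a residual error. Exact convergence was later achieved by gradually weakening the coupling between agents [3], [4]. Chen and Wang [1] keep the coupling constant and average gradients over all past samples. For strongly convex $F$, their main result gives a mean-square convergence rate [1, Theorems 1 and 2] together with a finite cumulative budget [1, Theorem 5]. Related algorithms handle directed graphs [5] and quantized messages [6].

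The proof in [1] compares the iterates with the empirical minimizer $\theta_t^*$. It needs a bound on the drift of $\theta_t^*$, taken from [4], and a bound on its distance to the optimum. It then unrolls a recursion with five forcing terms and splits the resulting sum at an intermediate time [1, Eqs. (29)–(69)]. We know of no other proof. The analyses of decentralized gradient descent in [7]–[9] use exact or conditionally unbiased gradients, so they do not cover gradients built from reused samples.

A new proof must deal with two further points. First, [1] assumes bounded gradients, which no strongly convex function on $\mathbb R^n$ has (see [9], [10]). We remove this assumption, so that the theorem is not vacuous. Second, [1, Eq. (36)] applies the variance formula for an independent sum at the current iterate. That iterate depends on the samples in the sum, so the cross terms need not vanish. We use an elementary bound that holds at all points simultaneously.

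The contributions are the following.

- We prove [1, Theorems 1 and 2] without a moving target, a drift estimate, or an unrolled recursion. The exponent improves to its sharp value.
- We obtain [1, Theorem 5] from the same scalar lemma, which replaces the estimate that [1] takes from [5].
- We recover the convex and nonconvex rates [1, Theorems 3 and 4] without bounded gradients or a restriction on the initial stepsize.

The tools are classical. The scalar lemma is a form of Chung's lemma [11], and the separation of average and disagreement is standard [7], [8]. Covering arguments for empirical gradients appear in [12], and bounds that scale with the distance to the optimum appear in [13]. Our version uses a Bennett-type moment estimate [14] to cover all of $\mathbb R^n$ with one lattice. The sensitivity recursions are those of [1].

Sec. II gives the setting and two lemmas, and Sec. III recalls the algorithm. Secs. IV and V treat convergence and privacy, and Sec. VI concludes. Theorems are numbered as in [1].

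*Notations:* We write $\|\cdot\|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. For vectors $x^1,\dots,x^m$, the average is $\bar x$, the stacked vector is $\boldsymbol x$, and $\check{\boldsymbol x}=\boldsymbol x-\mathbf 1\otimes\bar x$. The letter $C$ denotes a deterministic constant that may change between occurrences. It may depend on the problem and the algorithm, including $m$ and $n$, but not on time. "For large $t$" means for all $t$ beyond a deterministic threshold. The law $\mathrm{Lap}(\nu)$ has density $e^{-|x|/\nu}/(2\nu)$.

## II. Preliminaries and Problem Formulation

### A. Local differential privacy

We use the privacy notion of [1], in which the messages received by an agent are a fixed input.

**Definition 1.** *Two datasets $\mathcal S^i,\mathcal S'^i$ of agent $i$ are adjacent if they differ in one sample. Let $\mathcal A_i(\mathcal S^i,\theta^{-i})$ be the sequence of messages that agent $i$ sends when it receives the messages $\theta^{-i}$. Then $\mathcal A_i$ is $\epsilon^i$-locally differentially private ($\epsilon^i$-LDP) if*

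$$\mathbb P[\mathcal A_i(\mathcal S^i,\theta^{-i})\in O]\le e^{\epsilon^i}\,\mathbb P[\mathcal A_i(\mathcal S'^i,\theta^{-i})\in O]$$

*for all adjacent datasets, all $\theta^{-i}$, and all measurable sets $O$.*

The next lemma will control both the privacy loss and the optimization error.

**Lemma 1.** *Let $p>0$ and $t\gamma_t\to\infty$. Suppose that, for large $t$, we have $\gamma_t\le1$ and the nonnegative numbers $x_t$ satisfy*

$$x_{t+1}\le(1-\gamma_t)x_t+A\gamma_t(t+1)^{-p}$$

*with a constant $A>0$. Then $x_t\le C(t+1)^{-p}$ for all $t\ge0$.*

*Proof.* Choose $t_0$ such that the hypotheses and $\gamma_t/2\ge p/(t+1)$ hold for $t\ge t_0$. Choose $B\ge2A$ such that $x_t\le B(t+1)^{-p}$ for $t\le t_0$. If this bound holds at some $t\ge t_0$, then

$$x_{t+1}\le B\Big(1-\frac{\gamma_t}2\Big)(t+1)^{-p}\le B\Big(1-\frac p{t+1}\Big)(t+1)^{-p}\le B(t+2)^{-p},$$

where the last step uses the convexity of $x\mapsto x^{-p}$. □

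### B. Decentralized online stochastic optimization

At time $t\ge0$, agent $i$ receives a sample $\xi_t^i\sim\mathcal D_i$. The empirical objectives are

$$f_t^i(\theta)=\frac1{t+1}\sum_{k=0}^t l(\theta,\xi_k^i),\qquad F_t(\theta)=\frac1m\sum_{i=1}^m f_t^i(\theta).$$

The $m\ge2$ agents form a connected undirected graph with neighbor sets $\mathcal N_i$. The matrix $W=\{w_{ij}\}$ has $w_{ij}>0$ on edges, $w_{ii}=-\sum_{j\in\mathcal N_i}w_{ij}$, and zeros elsewhere. We retain Assumptions 2 and 3 of [1].

**Assumption 1.** *The samples of each agent are i.i.d. over time. For every fixed $\theta$,*

$$\mathbb E[\nabla l(\theta,\xi_k^i)]=\nabla f_i(\theta),\qquad \mathbb E\|\nabla l(\theta,\xi_k^i)-\nabla f_i(\theta)\|^2\le\kappa^2.$$

*For some $L>0$, every map $\nabla l(\cdot,\xi)$ is $L$-Lipschitz.*

**Assumption 2.** *$W$ is symmetric, with eigenvalues $-1<\delta_m\le\dots\le\delta_2<\delta_1=0$.*

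Put $\delta=-\delta_2\in(0,1)$. As in [1], problem (1) is taken to have a solution $\theta^*$. The algorithm below commutes with translations, so we normalize

$$\theta^*=0,\qquad F(0)=0.$$

The following bound is uniform in $\theta$. It may therefore be evaluated at a point that depends on the samples.

**Lemma 2.** *Let Assumption 1 hold, let $0<a<\frac12$, and put $\eta_t=(t+1)^{-a}$. For large $t$, there is a random variable $Y_t\ge0$ with $\mathbb E Y_t^2\le C\eta_t^2$ such that*

$$\|\nabla F_t(\theta)-\nabla F(\theta)\|\le Y_t+C\eta_t\|\theta\|\qquad\text{for all }\theta\in\mathbb R^n.\tag{2}$$

*Proof.* By the triangle inequality, it suffices to treat one agent $i$ and one coordinate $h(\theta,\xi)$ of $\nabla l(\theta,\xi)-\nabla f_i(\theta)$. This function is centered and $2L$-Lipschitz in $\theta$. A hat will denote the average over the $N=t+1$ samples. Write $\eta=\eta_t$ and $K=2(L+\kappa)$, and set

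$$\rho_z=2+\|z\|,\qquad U_z=\frac{h(z,\xi)-h(0,\xi)}{K\rho_z}.$$

For fixed $z$, we have $\mathbb EU_z=0$, $|U_z|\le1$, and $\mathbb EU_z^2\le\rho_z^{-2}$. Take $s=\eta\ln\rho_z$, so that $s\le\eta\rho_z$ and $e^s\le\rho_z$. Taylor's formula gives

$$\mathbb Ee^{\pm sU_z}\le1+\tfrac12s^2e^s\rho_z^{-2}\le e^{s\eta/2}.$$

By independence and Markov's inequality,

$$\mathbb P[|\hat U_z|>\eta]\le2e^{-Ns\eta/2}=2\rho_z^{-q},\qquad q=\tfrac12N^{1-2a}.$$

Define $V\ge0$ by $V^2=\sum_{z\in\eta\mathbb Z^n}\rho_z^2\,\mathbf 1\{|\hat U_z|>\eta\}$. For large $t$ we have $q\ge n+3$. Since $\rho_z\ge2$ and $\rho_{\eta k}\ge\eta\rho_k$,

$$\mathbb EV^2\le2\sum_{z\in\eta\mathbb Z^n}\rho_z^{2-q}\le2^{n+4-q}\,\eta^{-n-1}\sum_{k\in\mathbb Z^n}\rho_k^{-n-1}\le C\eta^2.$$

The last step holds because the series converges and $2^{-q}$ decays faster than every power of $N$.

At each lattice point, $\rho_z|\hat U_z|\le\eta\rho_z+V$. Given $\theta$, round its coordinates toward zero to get a lattice point $z$ with $\|z\|\le\|\theta\|$ and $\|z-\theta\|\le\sqrt n\,\eta$. Then

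$$|\hat h(\theta)|\le\Big[|\hat h(0)|+KV+K(2+\sqrt n)\eta\Big]+K\eta\|\theta\|.$$

Since $\mathbb E|\hat h(0)|^2\le\kappa^2/N$, the bracket has second moment at most $C\eta^2$. □

## III. The Locally Differentially Private Online Algorithm

**Algorithm 1** (Chen and Wang [1]). Agent $i$ starts from a random $\theta_0^i$, chosen independently of the data. At time $t\ge0$, it sends $y_t^i=\theta_t^i+\vartheta_t^i$ to its neighbors and updates

$$\theta_{t+1}^i=\theta_t^i+\sum_{j\in\mathcal N_i}w_{ij}(y_t^j-\theta_t^i)-\lambda_t\nabla f_t^i(\theta_t^i),\qquad\lambda_t=\frac{\lambda_0}{(t+1)^v}.\tag{3}$$

Here $\lambda_0>0$ is arbitrary. The next assumption covers [1, Assumption 4] and makes explicit the independence and integrability conventions used with it.

**Assumption 3.** *The initial states are square integrable. Each noise $\vartheta_t^i$ has mean zero given the initial states, the data, and the noises of earlier iterations. Moreover,*

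$$\mathbb E\|\vartheta_t^i\|^2\le C(t+1)^{-2\varsigma^i},\qquad\tfrac12<\varsigma^i<v<1.$$

Put $\varsigma=\min_i\varsigma^i$ and $\tau_t=(t+1)^{-2\varsigma}$. We use Lemma 2 with a fixed $a$ such that $\max\{v/2,\,1-v\}<a<\frac12$. Then

$$\lambda_t^2+\lambda_t\eta_t^2\le C\tau_t,\qquad\sum_t(\tau_t+\lambda_t\eta_t)<\infty.\tag{4}$$

## IV. Optimization Accuracy and Convergence Speed Analysis

### A. Optimization accuracy analysis

We measure the error by

$$r_t=\mathbb E\|\bar\theta_t\|^2,\qquad c_t=\mathbb E\|\check{\boldsymbol\theta}_t\|^2,\qquad u_t=r_t+c_t,$$

so that $\mathbb E\|\theta_t^i\|^2\le2u_t$. The following energy inequality uses no convexity.

**Lemma 3.** *Under Assumptions 1–3, every $u_t$ is finite, and*

$$u_{t+1}\le(1+C\lambda_t^2)u_t-\frac\delta2c_t-2\lambda_t\mathbb E\langle\bar\theta_t,\nabla F_t(\bar\theta_t)\rangle+C\tau_t.\tag{5}$$

*Proof.* Let $g_t^i=\nabla f_t^i(\theta_t^i)$ and $\zeta_t^i=\sum_{j\in\mathcal N_i}w_{ij}\vartheta_t^j$. Then (3) gives

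$$\boldsymbol\theta_{t+1}=((I+W)\otimes I_n)\boldsymbol\theta_t+\boldsymbol\zeta_t-\lambda_t\boldsymbol g_t,\qquad\bar\theta_{t+1}=\bar\theta_t+\bar\zeta_t-\lambda_t\bar g_t.\tag{6}$$

We have $\|g_t^i\|\le\|\nabla f_t^i(0)\|+L\|\theta_t^i\|$ and $\mathbb E\|\nabla f_t^i(0)\|^2\le C$. Hence every $u_t$ is finite by induction, and

$$R_t:=\mathbb E\|\boldsymbol\zeta_t-\lambda_t\boldsymbol g_t\|^2\le C(\lambda_t^2u_t+\tau_t).\tag{7}$$

By Assumption 2, $\|\check{\boldsymbol\theta}_{t+1}\|\le(1-\delta)\|\check{\boldsymbol\theta}_t\|+\|\boldsymbol\zeta_t-\lambda_t\boldsymbol g_t\|$. Convexity of the square gives

$$c_{t+1}\le(1-\delta)c_t+R_t/\delta.\tag{8}$$

Next, $\mathbb E\langle\bar\theta_t,\bar\zeta_t\rangle=0$ and $\|\bar g_t-\nabla F_t(\bar\theta_t)\|\le L\|\check{\boldsymbol\theta}_t\|$. Squaring the second identity in (6) therefore gives

$$r_{t+1}\le r_t-2\lambda_t\mathbb E\langle\bar\theta_t,\nabla F_t(\bar\theta_t)\rangle+2L\lambda_t\sqrt{r_tc_t}+R_t.$$

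Add (8), and use (7) and $2L\lambda_t\sqrt{r_tc_t}\le\frac\delta2c_t+\frac{2L^2}\delta\lambda_t^2r_t$. □

In the two main theorems, only $F$ is required to be strongly convex. The losses and the local objectives may be nonconvex.

**Theorem 1.** *Let Assumptions 1–3 hold and let $F$ be $\mu$-strongly convex. For large $t$, the function $F_t$ almost surely has a minimizer, and every measurable choice $\theta_t^*$ of minimizer satisfies*

$$\mathbb E\|\theta_t^i-\theta_t^*\|^2\le Ct^{-(2\varsigma-v)},\qquad i\in[m].$$

*The bound extends to every $t\ge1$ at which $\theta_t^*$ exists and is square integrable.*

**Theorem 2.** *Under the same hypotheses, for all $t\ge1$ and $i\in[m]$,*

$$\mathbb E\|\theta_t^i-\theta^*\|^2\le Ct^{-(2\varsigma-v)}.$$

*Proof of Theorems 1 and 2.* Strong convexity gives $\langle\theta,\nabla F(\theta)\rangle\ge\mu\|\theta\|^2$. By (2), for large $t$ and all $\theta$,

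$$\langle\theta,\nabla F_t(\theta)\rangle\ge\frac\mu2\|\theta\|^2-Y_t\|\theta\|\ge\frac\mu4\|\theta\|^2-\frac{Y_t^2}\mu.\tag{9}$$

Insert (9) into (5) and use (4). Since $\lambda_t\to0$, for large $t$ we get

$$u_{t+1}\le(1+C\lambda_t^2)u_t-\frac\delta2c_t-\frac{\mu\lambda_t}2r_t+C\tau_t\le\Big(1-\frac{\mu\lambda_t}4\Big)u_t+C\tau_t.$$

Lemma 1, with $\gamma_t=\mu\lambda_t/4$ and $p=2\varsigma-v$, proves Theorem 2.

By (9), $F_t$ is strictly increasing along rays outside the ball of radius $2Y_t/\mu$ about the origin. It therefore attains its minimum, and all its minimizers lie in that ball. Thus $\mathbb E\|\theta_t^*\|^2\le Ct^{-2a}$ for large $t$. Since $2a>v>2\varsigma-v$, Theorem 1 follows from Theorem 2. The finitely many earlier times with square-integrable $\theta_t^*$ are covered by enlarging $C$. □

**Remark 1.** Suppose that every $F_t$ is itself $\mu$-strongly convex, as in regularized logistic regression. Then (9) holds for all $t$ with $Y_t=\|\nabla F_t(0)\|$, and $\mathbb EY_t^2\le\kappa^2/(t+1)$. In this case Lemma 2 is not needed, and Theorem 1 holds for all $t\ge1$. If only $F$ is strongly convex, the integrability proviso at early times cannot be dropped (see Appendix C).

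The same estimates apply without strong convexity.

**Theorem 3.** *If Assumptions 1–3 hold and $F$ is convex, then for all $T\ge0$ and $i\in[m]$,*

$$\frac1{T+1}\sum_{t=0}^T\mathbb E[F(\theta_t^i)-F(\theta^*)]\le C(T+1)^{-(1-v)}.$$

*Proof.* See Appendix A. □

**Theorem 4.** *If Assumptions 1–3 hold, then for all $T\ge0$ and $i\in[m]$,*

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla F(\theta_t^i)\|^2\le C(T+1)^{-(1-v)}.$$

*Proof.* See Appendix B. □

### B. Discussion on convergence speed

Theorems 3 and 4 have the rates stated in [1]. For Theorems 1 and 2, the exponent stated in [1] is

$$\beta=\min\Big\{\frac{3-3v}2,\;2\varsigma-\frac{v+1}2\Big\}.$$

Since $2\varsigma-v\ge\beta+\frac{1-v}2$, our exponent is larger for every admissible choice of parameters.

It cannot be improved further. Take $l(\theta,\xi)=\frac12\|\theta\|^2$ and independent noises with $\mathbb E\|\vartheta_t^i\|^2=(t+1)^{-2\varsigma^i}$. Since $\bar\zeta_t=\frac1m\sum_j|w_{jj}|\vartheta_t^j$, identity (6) gives $r_{t+1}\ge(1-\lambda_t)^2r_t+b\tau_t$ for some $b>0$. Over the last $\lfloor t^v\rfloor$ steps before time $t$, the product of the factors $(1-\lambda_s)^2$ tends to $e^{-2\lambda_0}$. Hence, for some $b'>0$ and large $t$,

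$$\max_i\mathbb E\|\theta_t^i\|^2\ge r_t\ge b't^{v-2\varsigma}.$$

## V. Local Differential Privacy Analysis

Assumption 5 of [1] requires $\|\nabla l(\theta,\xi)\|_1\le d$. For a finite budget, the following consequence of it suffices. Unlike the original condition, it is compatible with strong convexity.

**Assumption 4.** *For all $\theta,\xi,\xi'$, we have $\|\nabla l(\theta,\xi)-\nabla l(\theta,\xi')\|_1\le2d$.*

**Theorem 5.** *Let Assumptions 1–4 hold. Let the coordinates of each $\vartheta_t^i$ be fresh independent draws from $\mathrm{Lap}(\nu_t^i)$, where $\nu_t^i=\sigma_0^i/(\sqrt2\,(t+1)^{\varsigma^i})$ and $\sigma_0^i>0$. If $F$ is strongly convex, then $\theta_t^i\to\theta^*$ in mean square. With or without convexity, the following hold.*

*(1) If $\|\nabla l\|_1\le d$ everywhere, as in [1], then agent $i$'s implementation up to time $T$ is $\epsilon^i$-LDP with*

$$\epsilon^i\le\sum_{t=1}^T\frac{2\sqrt2\,d\,\varrho_t(t+1)^{\varsigma^i}}{\sigma_0^i},\qquad\varrho_t=\sum_{p=1}^t(1-\bar w)^{t-p}\lambda_{p-1},\qquad\bar w=\min_j|w_{jj}|.$$

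*(2) Agent $i$'s implementation over the infinite horizon is $\epsilon^i$-LDP for some finite $\epsilon^i$.*

*Proof.* Convergence is Theorem 2. For privacy, fix the initial state and the received messages. The states $\theta_t^i,\theta_t'^i$ produced by two adjacent datasets are then deterministic. Let $\Delta_t$ be the supremum of $\|\theta_t^i-\theta_t'^i\|_1$ over all these choices, so that $\Delta_0=0$.

The outgoing messages are independent Laplace vectors centered at the states. By the triangle inequality, the ratio of their two joint densities up to time $T$ is at most $\exp(\sum_{t=1}^T\Delta_t/\nu_t^i)$. Integrating over the messages and the initial state shows that $\sum_{t=1}^T\Delta_t/\nu_t^i$ is a valid budget. This is the usual argument for the Laplace mechanism [2].

Connectivity and Assumption 2 give $-1<w_{ii}<0$. The received messages cancel in (3), leaving

$$\theta_{t+1}^i-\theta_{t+1}'^i=(1+w_{ii})(\theta_t^i-\theta_t'^i)-\lambda_t\big(\nabla f_t^i(\theta_t^i)-\nabla f_t'^i(\theta_t'^i)\big),\tag{10}$$

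where $f_t'^i$ is the empirical objective of the second dataset.

(1) If $\|\nabla l\|_1\le d$, then (10) gives $\Delta_{t+1}\le(1-\bar w)\Delta_t+2d\lambda_t$. Hence $\Delta_t\le2d\varrho_t$, which gives the stated budget.

(2) The two empirical objectives differ in at most one of their $t+1$ summands. Assumptions 1 and 4 therefore turn (10) into

$$\Delta_{t+1}\le(1-\bar w+\sqrt nL\lambda_t)\Delta_t+\frac{2d\lambda_t}{t+1}.$$

Lemma 1, with $\gamma_t=\bar w/2$ and $p=1+v$, gives $\Delta_t\le C(t+1)^{-1-v}$. Since $v>\varsigma^i$, the sum $\epsilon^i=\sum_{t\ge1}\Delta_t/\nu_t^i$ is finite. This budget is valid for every finite horizon, and hence for the infinite sequence by the monotone class theorem. □

## VI. Conclusions

The convergence guarantees of Chen and Wang follow from an energy inequality centered at the population minimizer. The coercivity bound (9) both contracts this energy and locates the empirical minimizer, so the motion of that minimizer never has to be estimated. One scalar induction then gives the sharp mean-square exponent and the finite privacy budget.

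## Appendix

Appendices A and B use a deterministic form of the Robbins–Siegmund argument [15]. If $0\le Q_{t+1}\le(1+b_t)Q_t$ for large $t$, with $b_t\ge0$ summable, then $Q_t$ is bounded, because $\prod_t(1+b_t)<\infty$.

For Theorems 3 and 4, it suffices to show $\sum_t\lambda_tx_t<\infty$, where $x_t\ge0$ is the summand in the statement. Indeed, $\lambda_t\ge\lambda_T$ for $t\le T$, and $(T+1)\lambda_T=\lambda_0(T+1)^{1-v}$.

### A. Proof of Theorem 3

Convexity, (2), and the Cauchy–Schwarz inequality give, for large $t$,

$$\mathbb E\langle\bar\theta_t,\nabla F_t(\bar\theta_t)\rangle\ge\mathbb EF(\bar\theta_t)-C\eta_t(1+u_t).$$

Put

$$Q_t=1+u_t+\sum_{s<t}\Big(\frac\delta2c_s+2\lambda_s\mathbb EF(\bar\theta_s)\Big).$$

By (5), $Q_{t+1}\le(1+C\lambda_t\eta_t+C\tau_t)Q_t$ for large $t$. Thus $Q_t$ is bounded by (4).

Since $F\ge0$ has an $L$-Lipschitz gradient, $\|\nabla F\|^2\le2LF$. Therefore

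$$F(\theta_t^i)\le F(\bar\theta_t)+\|\nabla F(\bar\theta_t)\|\|\check{\boldsymbol\theta}_t\|+\frac L2\|\check{\boldsymbol\theta}_t\|^2\le2F(\bar\theta_t)+L\|\check{\boldsymbol\theta}_t\|^2.$$

It follows that $\sum_t\lambda_t\mathbb EF(\theta_t^i)<\infty$. □

### B. Proof of Theorem 4

We begin with a standard descent estimate (compare [16]). Smoothness and (6) give

$$\mathbb EF(\bar\theta_{t+1})\le\mathbb EF(\bar\theta_t)-\lambda_t\mathbb E\langle\nabla F(\bar\theta_t),\bar g_t\rangle+L\lambda_t^2\mathbb E\|\bar g_t\|^2+C\tau_t.$$

For large $t$ we have $L\lambda_t\le\frac14$ and, by (2),

$$\tfrac12\mathbb E\|\bar g_t-\nabla F(\bar\theta_t)\|^2\le L^2c_t+C\eta_t^2(1+r_t).$$

Set $P_t=\mathbb E\|\nabla F(\bar\theta_t)\|^2+\mathbb E\|\bar g_t\|^2+c_t$. The identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ now gives

$$\mathbb EF(\bar\theta_{t+1})\le\mathbb EF(\bar\theta_t)-\frac{\lambda_t}4P_t+\Big(L^2+\frac14\Big)\lambda_tc_t+C\lambda_t\eta_t^2(1+r_t)+C\tau_t.\tag{11}$$

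Since $\lambda_t^2+\tau_t\le C\eta_t^2$, inequalities (7) and (8) give, for large $t$,

$$c_{t+1}\le(1-\delta/2)c_t+C\eta_t^2(1+r_t).\tag{12}$$

Let $B=(2L^2+\frac12)/\delta$ and

$$Q_t=1+\mathbb EF(\bar\theta_t)+B\lambda_tc_t+\frac14\sum_{s<t}\lambda_sP_s.$$

Adding $B\lambda_t$ times (12) to (11), and using $\lambda_{t+1}\le\lambda_t$, we obtain

$$Q_{t+1}\le Q_t+C\lambda_t\eta_t^2(1+r_t)+C\tau_t.$$

To bound $r_t$, sum the second identity in (6) over time. The noises $\bar\zeta_s$ are orthogonal in mean square, so Cauchy–Schwarz gives

$$r_t\le3r_0+3\sum_{s<t}\mathbb E\|\bar\zeta_s\|^2+3\Big(\sum_{s<t}\lambda_s\Big)\sum_{s<t}\lambda_s\mathbb E\|\bar g_s\|^2\le C(t+1)^{1-v}Q_t.$$

Hence $Q_{t+1}\le\big(1+C(t+1)^{1-2v-2a}+C\tau_t\big)Q_t$ for large $t$. Since $v+a>1$, the sequence $Q_t$ is bounded, and so $\sum_t\lambda_tP_t<\infty$. Finally,

$$\mathbb E\|\nabla F(\theta_t^i)\|^2\le2\mathbb E\|\nabla F(\bar\theta_t)\|^2+2L^2c_t\le CP_t.\qquad\square$$

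### C. The integrability proviso in Theorem 1

This example is not used in the proofs. Let $n=1$, and let $\phi:\mathbb R\to[0,1]$ be smooth and supported in $(1,2)$, with $\phi(3/2)=1$. Let all samples be independent copies of $\xi=(s,j)$, where $s$ is a fair sign independent of $j$ and $\mathbb P[j=k]=3\cdot4^{-k}$ for $k\ge1$. Set

$$l(\theta,\xi)=\tfrac12\theta^2+6m\,s\,4^j\phi(2^{-j}\theta).$$

Then $F(\theta)=\theta^2/2$, and the second derivatives of $l$ are uniformly bounded. At each $\theta$, at most one value of $j$ contributes to the gradient variance, which is thus at most $108m^2\max|\phi'|^2$. So Assumption 1 holds.

For $k\ge2$, consider the event that the first of the $2m$ samples in $F_1$ equals $(-1,k)$ and the others equal $(1,1)$. These events are disjoint, and their probabilities are proportional to $4^{-k}$. On the $k$-th event, $F_1$ is negative at $\frac32\cdot2^k$ and nonnegative outside $(2^k,2^{k+1})$, so $\theta_1^*>2^k$. Therefore $\mathbb E|\theta_1^*|^2=\infty$. In particular, the bound on $\mathbb E\|\theta_t^*-\theta^*\|^2$ in [1, Lemma 2] can fail when only $F$ is strongly convex.
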